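\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\N{{\mathcal{N}}}
\def\D{{\mathcal{D}}}
\def\E{{\mathcal{E}}}
\def\F{{\mathcal{F}}}
\def\M{{\mathcal{M}}}
\def\Hs{{\mathcal{H}}}
\def\Lip{{\mathrm{Lip}}}
\DeclareMathOperator{\supp}{supp}

\title{Sharp convergence rates for gradient density estimation from the power spectrum in arbitrary finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the normalized power spectrum of $\exp(iS/\tau)$ on a compact domain $\Omega\subset\R^d$ approaches the distribution of $\nabla S$. Over all $S$ whose H\"older seminorm of order $s>1$ is at most $\Lambda$, the largest bounded Lipschitz distance between the two is of exact order $\min\{1,\Lambda^{1/s}\tau^{1-1/s}+\tau\log(1/\tau)\}$. Nothing is assumed about the rank of the Hessian, and no frequencies are excluded. For smooth $S$ the error is $O(\tau^{1-\epsilon})$ for every $\epsilon>0$, and no better rate holds for all smooth $S$. We also show that the density at a regular value is recovered by averaging the spectrum over a ball whose radius $\alpha$ shrinks together with $\tau$, provided $\tau=o(\alpha^{\max(1,d-1)})$. This condition is sharp, and it also suffices when $S$ is known only on a grid.
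\end{abstract}

\noindent\emph{Keywords:} density estimation; power spectrum; wave functions; convergence rate; caustics; characteristic functions

\noindent\emph{AMS subject classifications:} Primary 41A60, 62G07; Secondary 42B20, 81Q20

\section{Introduction}
Let $X$ be uniformly distributed on a compact set $\Omega\subset\R^d$, let $S$ be a real function, and let $P$ be the distribution of $\nabla S(X)$. Distributions of this kind serve as image descriptors \cite{Dalal}. The \emph{wave function method} estimates $P$ from the values of $S$ alone, by the power spectrum
\begin{equation}\label{eq:Ptau}
P_\tau(u)=\frac{1}{(2\pi\tau)^d\mu(\Omega)}\left|\int_\Omega e^{i[S(x)-u\cdot x]/\tau}\,dx\right|^2 ,
\end{equation}
where $\mu$ is Lebesgue measure. Write $\N_r(z)$ for the open ball of radius $r$ about $z$, and $\M_\alpha\nu(u)=\nu(\N_\alpha(u))/\mu(\N_\alpha(u))$ for the ball average of a measure $\nu$. We identify a measure with its density wherever it has one. Gurumoorthy, Rangarajan and Corring \cite{GRC} proved that
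\begin{equation}\label{eq:old}
\lim_{\alpha\to0}\lim_{\tau\to0}\M_\alpha P_\tau(u_0)=P(u_0)
\end{equation}
for sufficiently smooth $S$ satisfying a finiteness condition on the boundary. Here $u_0$ must lie outside
\[
\mathcal C=\{\nabla S(x):\ x\in\partial\Omega,\text{ or }x\in\Omega\text{ and }\det\Hs_x=0\},
\]
where $\Hs_x$ is the Hessian of $S$ at $x$. They report an error $O(\sqrt\tau)$ on a fixed small ball, and leave rates for finitely many samples in higher dimensions to future work. For $d=1$, Gurumoorthy and Rangarajan \cite[Theorem 7.1]{GR} obtain the error $O(\tau)=O(1/N)$ from $N$ samples, on a fixed small interval that avoids $\mathcal C$.

Convergence without a rate is known in much greater generality. In one dimension it is Woodward's theorem on frequency modulation \cite{BM}. Lions and Paul \cite[Example III.5]{LP} identified the Wigner measure of $ae^{iS/\tau}$ for $a\in L^2$ and $S\in W^{1,1}_{\rm loc}$, and weak convergence of $P_\tau$ to $P$ follows from their result. See also Werner \cite[Section 4.8]{Werner} and Bardos, Golse, Markowich and Paul \cite{BGMP}. We therefore claim no novelty for removing hypotheses from \eqref{eq:old}.

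Quantitative semiclassical limits in transport distances were obtained by Golse and Paul \cite{GP} and by Cotler and Hern\'andez \cite{CH}. They compare distributions in phase space, and their errors are of order $\sqrt\tau$, the width of a wave packet. We know of no earlier bound on the distance from $P_\tau$ to $P$ with the optimal exponent beyond $1/2$ and with arbitrary degeneracy of the Hessian allowed.

\subsection{Main Contribution}
We measure the error by the bounded Lipschitz distance
\[
\D(\nu,\nu')=\sup\left\{\left|\int f\,d(\nu-\nu')\right|:\ |f|\le1,\ |f(u)-f(v)|\le|u-v|\right\},
\]
which metrizes weak convergence of probability measures. The bound on $|f|$ is needed because $P_\tau$ need not have a first moment. Theorem~\ref{thm:main} states that, in every dimension and for every $s>1$,
\[
\sup_{[S]_s\le\Lambda}\D(P_\tau,P)\ \asymp\ \min\left\{1,\ \Lambda^{1/s}\tau^{1-1/s}+\tau\log\frac1\tau\right\},
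\]
where $[S]_s$ is the H\"older seminorm of order $s$. Theorem~\ref{thm:single} shows that the exponent cannot be improved even if the constant may depend on $S$. Theorem~\ref{thm:local} replaces the iterated limit \eqref{eq:old} by the estimate
\[
|\M_\alpha P_\tau(u_0)-P(u_0)|\le C\left(\alpha^2+\frac{\tau}{\alpha^{\max(1,d-1)}}\right).
\]

\subsection{Significance}
These results add three things to \eqref{eq:old}.
\begin{itemize}
\item The main estimate is global. It covers the set $\mathcal C$, caustics of every type, and functions whose gradient has no density. It involves only the top seminorm of $S$. For polynomials of a given degree the error is thus $O(\tau\log(1/\tau))$ \emph{uniformly in the coefficients}.
\item A computation must use one $\tau$ and one $\alpha$, and an iterated limit gives no guidance on choosing them. We give the sharp relation between them at a regular value, and a relation that ensures convergence in $L^1(\R^d)$.
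\item With $N$ samples on a grid, the mass of a small ball about $u_0\notin\mathcal C$ is recovered with error $O(N^{-1/d})$. For smooth $S$ this extends \cite{GR} to all dimensions, as proposed in \cite{GRC,GR}.
\end{itemize}

\section{Stability of the Hessian and Division of the Phase}
Throughout, $\Omega$ is compact, $\mu(\Omega)>0$, and
\begin{equation}\label{eq:layer}
\mu\{x:\operatorname{dist}(x,\partial\Omega)\le r\}\le C_\Omega r\qquad(0<r\le1).
\end{equation}
The closure of a bounded Lipschitz domain has this property. For $s>1$ put $k=\lceil s\rceil-1$ and
\[
[S]_s=\sup_{x\ne y}\frac{\|D^kS(x)-D^kS(y)\|}{|x-y|^{s-k}},
\]
using the operator norm of multilinear forms. Let $\Lip^s$ be the class of real $S\in C^k(\R^d)$ with $[S]_s<\infty$. A function that is smooth near $\Omega$ belongs to every $\Lip^s$ after multiplication by a cutoff. The Taylor polynomial $T_z$ of $S$ at $z$, of degree $k$, satisfies
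\begin{equation}\label{eq:taylor}
\|D^j(S-T_z)(x)\|\le[S]_s|x-z|^{s-j}\qquad(0\le j\le k).
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,s,\Omega$.

For a symmetric matrix $A$ with singular values $\sigma_1(A)\ge\dots\ge\sigma_d(A)$, and for $t\ge0$, put
\[
W_j(A,t)=\prod_{l=1}^j(\sigma_l(A)+t)\qquad(1\le j\le d).
\]
For $s>2$ and $t>0$ define
\[
\Gamma(z,r,t)=\max_j\sup_{x,y\in\N_r(z)}\frac{W_j(\Hs_x,t)}{W_j(\Hs_y,t)},\qquad K_0=2\cdot8^d.
\]
A bound on $\Gamma$ says that the singular values above the threshold $t$ keep their order of magnitude on the ball. We need two lemmas, whose proofs are in Appendix~\ref{app:lemmas}. The first shows that such a bound rarely fails.

\begin{lemma}[Counting Lemma]\label{lem:count}
Let $s>2$, $\Lambda>0$, $[S]_s\le\Lambda$ and $0<r\le\ell\le1$. Put $\theta=\Lambda\ell^{s-2}$ and $\gamma=1/(4d(s-2))$. Then
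\[
\mu\{z\in\Omega:\Gamma(z,r,\theta)>K_0\}\le Cr\left(1+\frac1\ell\Big(\frac r\ell\Big)^\gamma\right).
\]
\end{lemma}

The second expresses the Taylor remainder of a polynomial through the increment of its gradient. Its constants do not depend on the size or the condition number of the Hessian.

\begin{lemma}[Division Lemma]\label{lem:div}
Let $q$ be a real polynomial of degree at most $D$ whose Hessian $H$ satisfies
\begin{equation}\label{eq:stable}
\det H(z)\ne0,\qquad W_j(H(x),0)\le K\,W_j(H(z),0)\quad(x\in\N_R(z),\ 1\le j\le d)
\end{equation}
with $z=0$ and $R=1$. There are $c_0=c_0(d,D,K)\in(0,1/4)$ and a smooth matrix function $M$ on $\N_{2c_0}(0)\times\N_{2c_0}(0)$ such that
\begin{equation}\label{eq:div}
q(x)-q(y)=(x-y)\cdot\Big[\nabla q(y)+M(x,y)\big(\nabla q(x)-\nabla q(y)\big)\Big].
\end{equation}
For each $n\ge0$, the derivatives of $M$ of order $n$ are bounded in terms of $d,D,K,n$ only.
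\end{lemma}

\section{Distance between the Gradient Distribution and the Power Spectrum}
The transform
\[
\F_\tau g(u)=(2\pi\tau)^{-d/2}\int g(x)e^{-iu\cdot x/\tau}\,dx
\]
is unitary on $L^2(\R^d)$. Hence $P_\tau=|\F_\tau[1_\Omega e^{iS/\tau}]|^2/\mu(\Omega)$ is a probability density. Parseval's identity also gives
\begin{equation}\label{eq:auto}
\int e^{i\omega\cdot u}|\F_\tau g(u)|^2\,du=\int g(x+\tau\omega)\overline{g(x)}\,dx.
\end{equation}

\begin{theorem}\label{thm:main}
Let $s>1$ and let $\Omega$ satisfy \eqref{eq:layer}. There are $c,C>0$, depending only on $d,s,\Omega$, such that the following hold for $0<\tau\le1/2$. Every $S\in\Lip^s$ satisfies
\begin{equation}\label{eq:upper}
\D(P_\tau,P)\le C\left([S]_s^{1/s}\tau^{1-1/s}+\tau\log\frac1\tau\right).
\end{equation}
Conversely, for every $\Lambda\ge0$,
\begin{equation}\label{eq:lower}
\sup_{[S]_s\le\Lambda}\D(P_\tau,P)\ge c\min\left\{1,\ \Lambda^{1/s}\tau^{1-1/s}+\tau\log\frac1\tau\right\}.
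\end{equation}
\end{theorem}

Since $\D\le2$, the two bounds match. If $S$ is twice continuously differentiable and $u_0\notin\mathcal C$, the inverse function theorem gives $P$ the continuous density
\begin{equation}\label{eq:density}
P(u)=\frac1{\mu(\Omega)}\sum_{x\in\Omega:\ \nabla S(x)=u}\frac1{|\det\Hs_x|}
\end{equation}
near $u_0$. So \eqref{eq:upper} contains \eqref{eq:old}. It also yields a joint limit in which no frequencies are excluded.

\begin{corollary}\label{cor:L1}
For $0<\alpha\le1$ we have $\|\M_\alpha P_\tau-\M_\alpha P\|_{1}\le(d/\alpha)\,\D(P_\tau,P)$. Hence, if $S\in\Lip^s$ and $P$ has a density, then $\M_\alpha P_\tau\to P$ in $L^1(\R^d)$ whenever $\alpha\to0$ and $\tau^{1-1/s}/\alpha\to0$.
\end{corollary}
\begin{proof}
If $|g|\le1$, then $\M_\alpha g$ is bounded by $1$ and has Lipschitz constant at most $d/\alpha$. The inequality follows by duality. The convergence follows from \eqref{eq:upper}, because $\M_\alpha P\to P$ in $L^1$.
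\end{proof}

\subsection{Brief exposition of the result}
Cutting the wave function into pieces of width $R$ blurs its spectrum by $\tau/R$. On a piece of width $\ell=(\tau/\Lambda)^{1/s}$, the difference between $S/\tau$ and a polynomial can be absorbed into the amplitude. The cost $\tau/\ell$ of this reduction is the first term of \eqref{eq:upper}. For $s\le2$ the polynomial is affine, and the argument is the familiar one with wave packets. For large $s$ the polynomial has arbitrary coefficients and may have arbitrary caustics.

To handle it we treat $\tau$ as a time variable. The spectrum then obeys a continuity equation, and the distance it travels is bounded by its flux, as in the dynamic formulation of optimal transport \cite{BB}. On a ball where the Hessian is stable, the Division Lemma lets us integrate by parts in the flux, and the error is again $O(\tau/R)$. We subdivide the other balls by a stopping time argument of Calder\'on--Zygmund type. The Counting Lemma makes the total cost summable.

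\subsection{Formal proof of the upper bound}
For compactly supported $a\in L^2$, let
\[
\E_\tau(a,S)=\D\Big(|\F_\tau[ae^{iS/\tau}]|^2\,du,\ (\nabla S)_*(|a|^2dx)\Big),
\]
where $(\nabla S)_*$ denotes the image measure. This quantity is continuous in $a$ for the $L^2$ norm and is at most $2\|a\|_2^2$. Moreover $\E_\tau(1_\Omega,S)=\mu(\Omega)\D(P_\tau,P)$.

Fix a real $\chi\in C_c^\infty(\N_1(0))$ with $\|\chi\|_2=1$, and put $\chi_{z,r}(x)=r^{-d/2}\chi((x-z)/r)$. The next lemma is a form of the classical formula for the frequency marginal of a spectrogram \cite{Cohen}.

\begin{lemma}[Splitting Lemma]\label{lem:split}
For $r>0$,
\[
\E_\tau(a,S)\le\|\nabla\chi\|_2\,\frac\tau r\,\|a\|_2^2+\int\E_\tau(\chi_{z,r}a,S)\,dz.
\]
\end{lemma}
\begin{proof}
With $g=ae^{iS/\tau}$ we have
\[
\F_\tau[\chi_{z,r}g](u)=(2\pi\tau)^{-d/2}\int\F_\tau g(u-v)\,\F_\tau\chi_{0,r}(v)\,e^{-iv\cdot z/\tau}\,dv.
\]
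Plancherel's theorem in $z$ gives $\int|\F_\tau[\chi_{z,r}g]|^2dz=|\F_\tau g|^2*|\F_\tau\chi_{0,r}|^2$. The probability density $|\F_\tau\chi_{0,r}|^2$ has first absolute moment at most $\tau\|\nabla\chi\|_2/r$. Thus the convolution is within distance $\tau\|\nabla\chi\|_2\|a\|_2^2/r$ of $|\F_\tau g|^2$. Since $\int|\chi_{z,r}a|^2dz=|a|^2$, the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}[Transport Lemma]\label{lem:trans}
Let $q$ be a real polynomial of degree at most $D$ satisfying \eqref{eq:stable} on some ball $\N_R(z)$. For every complex $a\in C^1_c(\N_{c_0R}(z))$ and every $\tau>0$,
\[
\E_\tau(a,q)\le C(d,D,K)\,\tau\|a\|_2\|\nabla a\|_2.
\]
\end{lemma}
\begin{proof}
Replacing $q,a,\tau$ by $q(z+Rx)/R$, $R^{d/2}a(z+Rx)$ and $\tau/R$ preserves the hypothesis and both sides of the inequality. So assume $z=0$ and $R=1$. Let $G(x,y)$ be the vector in square brackets in \eqref{eq:div}, and put
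\[
\Phi=q(x)-q(y)-u\cdot(x-y)=(x-y)\cdot(G-u).
\]
Define
\begin{align*}
p_\tau(u)&=|\F_\tau[ae^{iq/\tau}](u)|^2=(2\pi\tau)^{-d}\iint a(x)\overline{a(y)}\,e^{i\Phi/\tau}\,dx\,dy,\\
J_\tau(u)&=(2\pi\tau)^{-d}\iint a(x)\overline{a(y)}\,(G-u)\,e^{i\Phi/\tau}\,dx\,dy.
\end{align*}
Both $\tau^{d+1}\partial_\tau(\tau^{-d}e^{i\Phi/\tau})$ and $\nabla_u\cdot[(G-u)e^{i\Phi/\tau}]$ equal $-(d+i\Phi/\tau)e^{i\Phi/\tau}$. Therefore
\begin{equation}\label{eq:cont}
\tau\,\partial_\tau p_\tau=\nabla_u\cdot J_\tau .
\end{equation}

The form of $G$ gives $G-u=M\nabla_x\Phi-(I-M)\nabla_y\Phi$. After one integration by parts, each component of $J_\tau$ is a sum of boundedly many terms
\[
\tau(2\pi\tau)^{-d}\iint m(x,y)\,b_1(x)\overline{b_2(y)}\,e^{i\Phi/\tau}\,dx\,dy,
\]
where $(b_1,b_2)$ is $(a,a)$, $(\partial_ja,a)$ or $(a,\partial_ja)$, and the derivatives of $m$ are bounded as in Lemma~\ref{lem:div}. Multiply $m$ by a fixed cutoff that is supported in $\N_{2c_0}(0)^2$ and equals $1$ on $\N_{c_0}(0)^2$. We can then write $m=\iint\widehat m(\xi,\eta)e^{i\xi\cdot x-i\eta\cdot y}d\xi\,d\eta$ with $\|\widehat m\|_1\le C$. The term becomes
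\[
\tau\iint\widehat m(\xi,\eta)\,\F_\tau[b_1e^{iq/\tau}](u-\tau\xi)\,\overline{\F_\tau[b_2e^{iq/\tau}](u-\tau\eta)}\,d\xi\,d\eta .
\]
By the Cauchy--Schwarz inequality its $L^1(du)$ norm is at most $C\tau\|b_1\|_2\|b_2\|_2$. Poincar\'e's inequality $\|a\|_2\le C\|\nabla a\|_2$ now gives $\|J_\tau\|_1\le C\tau\|a\|_2\|\nabla a\|_2$.

By truncation and mollification, it suffices to test $\D$ on $f\in C_c^\infty$ with $|f|\le1$ and $|\nabla f|\le1$. For such $f$, \eqref{eq:cont} yields
\[
\left|\frac d{d\tau}\int fp_\tau\,du\right|\le C\|a\|_2\|\nabla a\|_2\qquad(\tau>0).
\]
By \eqref{eq:auto} and dominated convergence, $\int e^{i\omega\cdot u}p_\tau\,du\to\int|a|^2e^{i\omega\cdot\nabla q}dx$ as $\tau\to0$. Fourier inversion of $f$ then shows that $\int fp_\tau\,du\to\int f(\nabla q)|a|^2dx$. Integrating the last display from $0$ to $\tau$ proves the lemma.
\end{proof}

We turn to \eqref{eq:upper}. Fix $S$ and $\tau$, abbreviate $\E(a)=\E_\tau(a,S)$, and set
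\[
\Lambda=[S]_s+\tau,\qquad\ell=(\tau/\Lambda)^{1/s}\le1,\qquad\theta=\Lambda\ell^{s-2}=\tau/\ell^2 .
\]
Call a ball $\N_R(z)$ with $R\le\ell$ \emph{good} if it lies in $\Omega$ and, when $s>2$, also satisfies $\Gamma(z,R,\theta)\le K_0$. Otherwise call it \emph{bad}. A ball contained in a good ball is good.

\medskip
\noindent\textbf{case (i): an amplitude supported in a good ball.} We claim that there is $c_0=c_0(d,s)\in(0,1/4)$ such that
\begin{equation}\label{eq:good}
\E(a)\le C\tau\|a\|_2\|\nabla a\|_2\quad\text{if }\N_R(z)\text{ is good and }a\in C_c^1(\N_{c_0R}(z)).
\end{equation}
Choose $\kappa\in\{0,2,\dots,2d\}$ so that $D^2T_z(z)+\kappa\theta I$ has no eigenvalue in $(-\theta,\theta)$. This is possible because each eigenvalue rules out at most one of the $d+1$ candidates. Let $q=T_z+\kappa\theta|x-z|^2/2$ and let $H$ be its Hessian. All singular values of $H(z)$ are at least $\theta$.

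If $s\le2$, then $H$ is constant and \eqref{eq:stable} is immediate. If $s>2$, then \eqref{eq:taylor} gives $\|H(x)-\Hs_x\|\le(2d+1)\theta$ on $\N_R(z)$. Singular values are $1$-Lipschitz in the operator norm, so
\[
W_j(H(x),0)\le CW_j(\Hs_x,\theta)\le CK_0W_j(\Hs_z,\theta)\le K\,W_j(H(z),0)
\]
with $K=K(d)$. In either event Lemma~\ref{lem:trans} applies with $D=\max(k,2)$, and this fixes $c_0$.

On $\N_R(z)$ we also have
\[
|\nabla(S-q)|\le\Lambda\ell^{s-1}+2d\theta\ell=(2d+1)\tau/\ell\le C\tau/R.
\]
Put $b=ae^{i(S-q)/\tau}$. Then $be^{iq/\tau}=ae^{iS/\tau}$, $|b|=|a|$, and $\|\nabla b\|_2\le\|\nabla a\|_2+C\|a\|_2/R$. Consequently
\[
\E(a)\le\E_\tau(b,q)+C\frac\tau R\|a\|_2^2\le C\tau\|a\|_2\Big(\|\nabla a\|_2+\frac{\|a\|_2}R\Big).
\]
Since $\|a\|_2\le CR\|\nabla a\|_2$, this proves \eqref{eq:good}.

\medskip
\noindent\textbf{case (ii): the amplitude $1_\Omega$.} Put $R_n=2^{-n}\ell$, $V_0=\Omega$, and
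\[
V_n=\{x\in\Omega:\N_{R_{n-1}}(x)\text{ is bad}\}\qquad(n\ge1).
\]
If $\N_{R_n}(z)$ is bad, then $\Omega\cap\N_{R_n}(z)\subset V_n$. By \eqref{eq:layer} and the Counting Lemma,
\begin{equation}\label{eq:Vn}
\mu(V_n)\le CR_n\big(1+2^{-\gamma n}/\ell\big)\qquad(n\ge0).
\end{equation}
For $s\le2$ only \eqref{eq:layer} is needed, and we take $\gamma=1$.

For $\mathbf z=(z_1,\dots,z_n)\in(\R^d)^n$ define
\[
w_n=\prod_{j=1}^n\chi_{z_j,c_0R_j},\qquad a_n=1_\Omega w_n,\qquad a_0=1_\Omega.
\]
For every $x$, Fubini's theorem, the product rule and Minkowski's inequality give
\begin{equation}\label{eq:wn}
\int w_n(x)^2\,d\mathbf z=1,\qquad\int|\nabla w_n(x)|^2\,d\mathbf z\le\Big(\sum_{j=1}^n\frac{\|\nabla\chi\|_2}{c_0R_j}\Big)^2\le\frac C{R_n^2}.
\end{equation}
Let $\mathcal B_n$ be the set of $\mathbf z$ for which all the balls $\N_{R_j}(z_j)$, $j\le n$, are bad. Take $\mathcal B_0$ to be one point of unit mass, and put $\mathcal G_n=(\mathcal B_{n-1}\times\R^d)\setminus\mathcal B_n$.

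On $\mathcal B_n$ the function $a_n$ vanishes outside $V_n$. So \eqref{eq:wn} gives $\int_{\mathcal B_n}\|a_n\|_2^2\,d\mathbf z\le\mu(V_n)$, and the Splitting Lemma yields
\[
\int_{\mathcal B_{n-1}}\E(a_{n-1})\le C\frac\tau{R_n}\mu(V_{n-1})+\int_{\mathcal G_n}\E(a_n)+\int_{\mathcal B_n}\E(a_n).
\]
On $\mathcal G_n$ the ball $\N_{R_n}(z_n)$ is good. Thus $a_n=w_n$ is smooth, with support in $\N_{c_0R_n}(z_n)\cap V_{n-1}$. By \eqref{eq:good}, the Cauchy--Schwarz inequality and \eqref{eq:wn},
\[
\int_{\mathcal G_n}\E(a_n)\le C\tau\Big(\int_{\mathcal G_n}\|w_n\|_2^2\Big)^{1/2}\Big(\int_{\mathcal G_n}\|\nabla w_n\|_2^2\Big)^{1/2}\le C\frac\tau{R_n}\mu(V_{n-1}).
\]
Iterate up to $n_*=\lceil\log_2(1/\tau)\rceil$. At that level $R_{n_*}\le\tau\ell$, so $\int_{\mathcal B_{n_*}}\E(a_{n_*})\le2\mu(V_{n_*})\le C\tau$. With \eqref{eq:Vn} we obtain
\[
\E(1_\Omega)\le C\tau+C\tau\sum_{n=1}^{n_*}\big(1+2^{-\gamma n}/\ell\big)\le C\Big(\tau\log\frac1\tau+\frac\tau\ell\Big).
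\]
Finally $\tau/\ell=\Lambda^{1/s}\tau^{1-1/s}\le[S]_s^{1/s}\tau^{1-1/s}+\tau$, which proves \eqref{eq:upper}. \qed

\section{Lower Bounds from the Characteristic Function}
By \eqref{eq:auto}, the characteristic functions of $P_\tau$ and $P$ are
\[
\psi_\tau(\omega)=\frac1{\mu(\Omega)}\int_{\Omega\cap(\Omega-\tau\omega)}e^{i[S(x+\tau\omega)-S(x)]/\tau}dx,\qquad
\psi(\omega)=\frac1{\mu(\Omega)}\int_\Omega e^{i\omega\cdot\nabla S(x)}dx.
\]
Testing with a cosine gives
\begin{equation}\label{eq:test}
\D(P_\tau,P)\ge\frac{|\operatorname{Re}\psi_\tau(\omega)-\operatorname{Re}\psi(\omega)|}{1+|\omega|}.
\end{equation}
The two integrals differ in their domains, and one has a difference quotient where the other has a derivative. These two differences account for the two terms of the rate.

\begin{proof}[Proof of \eqref{eq:lower}]
First take $S=0$, so that $P$ is the unit mass at $0$. The function $h\mapsto\mu(\Omega\setminus(\Omega-he_1))$ is subadditive and equals $\mu(\Omega)$ for $h>\operatorname{diam}\Omega$. It is therefore at least $ch$ for $0<h\le1$. Since $\int_1^\infty(1-\cos tv)t^{-2}dt\le2\min(1,|v|)$,
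\[
\D(P_\tau,P)\ge\int\min(1,|u_1|)P_\tau(u)\,du\ge\frac12\int_1^{1/\tau}\frac{1-\psi_\tau(te_1)}{t^2}\,dt\ge c\tau\log\frac1\tau .
\]

Next let $\Lambda>0$, $\ell=(\tau/\Lambda)^{1/s}$ and $S=\frac\tau{2\pi}\cos(x_1/\ell)$. Then $[S]_s\le\Lambda$. Take $\omega=2\pi\ell e_1/\tau$, so that $\tau\omega$ is a period of $S$ and $\omega\cdot\nabla S=-\sin(x_1/\ell)$. Both characteristic functions at $\omega$ depend only on $\ell$ and $\Omega$. As $\ell\to0$,
\[
\psi_\tau(\omega)\to1,\qquad\operatorname{Re}\psi(\omega)\to\frac1{2\pi}\int_0^{2\pi}\cos(\sin t)\,dt<1 .
\]
By \eqref{eq:test}, $\D(P_\tau,P)\ge c\min(1,\tau/\ell)$ whenever $\ell\le\ell_0(\Omega)$. If $\ell>\ell_0$, then $\tau/\ell\le C\tau\log(1/\tau)$ and the first example suffices. As $\tau/\ell=\Lambda^{1/s}\tau^{1-1/s}$, the proof of Theorem~\ref{thm:main} is complete.
\end{proof}

The second example depends on $\tau$. Superposing such examples identifies all the rates that are valid for each fixed function.

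\begin{theorem}\label{thm:single}
Let $g:(0,1/2]\to(0,\infty)$, and let $O(\cdot)$ refer to $\tau\to0$ with constants that may depend on $S$.
\begin{enumerate}
\item[(a)] $\D(P_\tau,P)=O(g(\tau))$ for every $S\in\Lip^s$ if and only if $\tau^{1-1/s}=O(g(\tau))$.
\item[(b)] $\D(P_\tau,P)=O(g(\tau))$ for every $S\in C^\infty(\R^d)$ if and only if $\tau^{1-\epsilon}=O(g(\tau))$ for some $\epsilon>0$.
\end{enumerate}
Both statements remain true if $S$ is required to have a nonsingular Hessian almost everywhere in $\Omega$.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{eq:upper}. For necessity put $s_n=s$ in (a) and $s_n=n+1$ in (b), and suppose that $\liminf_{\tau\to0}g(\tau)/\tau^{1-1/s_n}=0$ for every $n\ge1$.

By \eqref{eq:layer} and Vitali's theorem, there is an infinite sequence of disjoint balls $B_n=\N_{r_n}(z_n)$ in $\Omega$ that covers almost all of $\Omega$. Let $\eta_n=\exp(-1/(r_n^2-|x-z_n|^2))$ on $B_n$ and $\eta_n=0$ elsewhere. We construct $S=\sum S_n$ with
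\[
S_n=\frac{b_n\tau_n}{2\pi}\,\eta_n(x)\cos\frac{x_1}{\ell_n},\qquad\tau_n=\epsilon_n\ell_n^{s_n},\qquad b_n\in\{1,2\},\qquad\ell_n\le\frac1{n+1}.
\]
First fix $\epsilon_n\in(0,1]$ so small that $[S_n]_{s_n}$ and all derivatives of $S_n$ of order less than $s_n$ are at most $2^{-n}$, for every admissible $b_n$ and $\ell_n$. Then $S$ lies in the required class. Note that $\|S_n\|_{C^1}\to0$ as $\ell_n\to0$.

Suppose that $S_1,\dots,S_{n-1}$ are chosen. We compare the two choices of $b_n$ for the phase $S_1+\dots+S_n$, at $\omega=2\pi\ell_ne_1/\tau_n$, as $\ell_n\to0$. The two integrands of $\psi_{\tau_n}(\omega)$ agree when $x$ and $x+\tau_n\omega$ are both outside $B_n$. They are $1+O(\ell_n)$ when both points are inside, and the remaining $x$ have measure $O(\ell_n)$. So the two values of $\psi_{\tau_n}(\omega)$ differ by $o(1)$. On the other hand $\omega\cdot\nabla S_n=-b_n\eta_n\sin(x_1/\ell_n)+O(\ell_n)$, so the difference of the two values of $\operatorname{Re}\psi(\omega)$ tends to
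\[
\frac1{2\pi\mu(\Omega)}\int_{B_n}\int_0^{2\pi}\big[\cos(\eta_n\sin t)-\cos(2\eta_n\sin t)\big]\,dt\,dx>0 .
\]
By \eqref{eq:test} there is $c_n>0$ such that, for every small $\ell_n$, one of the two choices gives
\[
\D(P_{\tau_n},P)\ge c_n\tau_n/\ell_n=c_n\epsilon_n^{1/s_n}\tau_n^{1-1/s_n}.
\]
Choose $\ell_n$ so that this exceeds $ng(\tau_n)$. For fixed $\tau$, the distance $\D(P_\tau,P)$ is continuous in the phase for the $C^1$ norm. So we may also require that adding $S_n$ changes $\D(P_{\tau_j},P)$ by less than $2^{-n}g(\tau_j)$ for each $j<n$. The full sum then satisfies $\D(P_{\tau_n},P)\ge(n-1)g(\tau_n)$ for all $n$, and $\tau_n\to0$.

It remains to check the Hessian. For all small $u$, the function $S_n-u\cdot x$ has an interior extremum in $B_n$, because $S_n\not\equiv0$ vanishes on $\partial B_n$. Hence $\nabla S(B_n)$ contains a ball. By Sard's theorem $\det\Hs_x$ is not identically zero on $B_n$. It is real analytic there, so it is nonzero almost everywhere.
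\end{proof}

\section{The Joint Limit at a Regular Value and Finite Samples}\label{sec:local}
In this section $S$ is smooth, $\Omega$ is the closure of a bounded Lipschitz domain, and $u_0\notin\mathcal C$. No condition is placed on the stationary points of the phase along the boundary. Fix $\beta>0$ with
\begin{equation}\label{eq:nyq}
\beta\max_{x\in\Omega}|\nabla S(x)-u_0|<2\pi,
\end{equation}
and put $\delta=\beta\tau$. The \emph{sampled spectrum} is obtained from \eqref{eq:Ptau} by replacing the integral with $\delta^d\sum_{x\in\Omega\cap\delta\Z^d}$. It uses $N\asymp\tau^{-d}$ values of $S$. Constants may now depend on $S,\Omega,u_0,\beta$, and we write $d_*=\max(1,d-1)$.

\begin{theorem}\label{thm:local}
(a) There is $\alpha_0>0$ such that, for $0<\tau\le\alpha\le\alpha_0$,
\begin{equation}\label{eq:local}
\left|\int_{\N_\alpha(u_0)}(P_\tau-P)\,du\right|\le C\tau(\alpha+\alpha^{d-1}),\qquad
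|\M_\alpha P_\tau(u_0)-P(u_0)|\le C\Big(\alpha^2+\frac\tau{\alpha^{d_*}}\Big).
\end{equation}
In particular $\M_\alpha P_\tau(u_0)\to P(u_0)$ whenever $\alpha\to0$ and $\alpha^{d_*}/\tau\to\infty$. The same holds for the sampled spectrum.

(b) In every dimension there are a domain with smooth boundary, a polynomial $S$ and a point $u_0\notin\mathcal C$ with the following property. For arbitrarily large constants $A$, the average $\M_\alpha P_\tau(u_0)$ does not tend to $P(u_0)$ along $\alpha^{d_*}=A\tau$.
\end{theorem}

\begin{proof}[Proof of (a)]
Subtracting a linear function, we assume $u_0=0$. Write $\N_\alpha=\N_\alpha(0)$ and $\Psi(x;u)=S(x)-u\cdot x$. Let $m$ be either Lebesgue measure or $\delta^d$ times the counting measure on $\delta\Z^d$, and put
\[
I[\zeta](u)=(2\pi\tau)^{-d/2}\int_\Omega\zeta(x)e^{i\Psi(x;u)/\tau}\,dm(x).
\]
The zeros of $\nabla S$ in $\Omega$ are interior and nondegenerate, so there are finitely many, say $x_1,\dots,x_p$ with $p\ge0$. Choose $\zeta_0,\dots,\zeta_p\in C_c^\infty$ with disjoint supports, such that $\zeta_0=1$ near $\partial\Omega$ and $\zeta_j=1$ near $x_j$. Take the supports close enough to these sets that $0<\beta|\nabla S|<2\pi$ on $\supp\zeta_0$ and the other supports lie in the interior of $\Omega$. The function $\zeta_*=1_\Omega(1-\sum_j\zeta_j)$ is smooth and supported in the interior.

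Choose $\alpha_0\le1$ so small that, for $|u|\le2\alpha_0$, the phase $\Psi$ has no stationary point in $\supp\zeta_0\cup\supp\zeta_*$ and has exactly one, $x_j(u)$, in $\supp\zeta_j$ for $j\ge1$. We may assume that $x_j(u)$ is nondegenerate and that $\zeta_j=1$ near it.

We use the standard stationary phase estimates with parameters \cite[Theorems 7.7.1, 7.7.5 and 7.7.6]{Hor}. For a smooth amplitude $\zeta$ with fixed compact support, $(2\pi\tau)^{-d/2}\int\zeta e^{i\Psi/\tau}dx$ is $O(\tau^n)$ for every $n$ if the support contains no stationary point. If it contains just one, $x_*$, and this is nondegenerate, the integral is a unimodular factor times $\zeta(x_*)|\det\Hs_{x_*}|^{-1/2}+O(\tau)$. The errors are uniform in $u$ and bounded in terms of finitely many derivatives of $\zeta$.

For amplitudes supported in the interior of $\Omega$, the same estimates hold in the sampled case. Indeed, Poisson summation adds the integrals at the frequencies $u+2\pi n/\beta$ with $0\ne n\in\Z^d$. By \eqref{eq:nyq}, and after decreasing $\alpha_0$, their phases have gradients of size at least $c|n|$. Repeated integration by parts shows that their sum is smaller than any power of $\tau$.

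In both cases, then, $I[\zeta_*]$ is smaller than any power of $\tau$. For $j\ge1$, smooth $h$ and a fixed large $J$,
\begin{equation}\label{eq:int}
|I[\zeta_j]|^2=|\det\Hs_{x_j(u)}|^{-1}+O(\tau),\qquad\int_{\partial\N_\alpha}|I[\zeta_jh]|^2\le C\alpha^{d-1}\|h\|_{C^J}^2 .
\end{equation}
For the boundary piece we prove in Appendix~\ref{app:boundary} that
\begin{equation}\label{eq:bdry}
\int_{\N_\alpha}|I[\zeta_0h]|^2\le C\tau\alpha\|h\|_{C^J}^2,\qquad\int_{\partial\N_\alpha}|I[\zeta_0h]|^2\le C\alpha\|h\|_{C^J}^2 .
\end{equation}

Expand $\mu(\Omega)P_\tau=|I[\zeta_*]+\sum_jI[\zeta_j]|^2$. Terms containing $I[\zeta_*]$ are negligible, because every factor is $O(\tau^{-d/2})$. By \eqref{eq:density}, \eqref{eq:int} and \eqref{eq:bdry}, the diagonal terms integrate over $\N_\alpha$ to $\mu(\Omega)\int_{\N_\alpha}P+O(\tau\alpha)$.

For $j\ne l$ in $\{0,\dots,p\}$, choose a vector field $Q\in C_c^\infty(\R^{2d};\R^d)$ equal to $(x-y)/|x-y|^2$ on $\supp\zeta_j\times\supp\zeta_l$. Write $Q=\iint\widehat Q(\xi,\eta)e^{i\xi\cdot x-i\eta\cdot y}d\xi\,d\eta$, where $\widehat Q$ decreases rapidly. On the product of the supports we have $e^{-iu\cdot(x-y)/\tau}=i\tau\nabla_u\cdot[Qe^{-iu\cdot(x-y)/\tau}]$. Hence
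\[
I[\zeta_j]\overline{I[\zeta_l]}=i\tau\,\nabla_u\cdot\iint\widehat Q(\xi,\eta)\,I[\zeta_je^{i\xi\cdot x}]\,\overline{I[\zeta_le^{i\eta\cdot x}]}\,d\xi\,d\eta .
\]
Apply the divergence theorem on $\N_\alpha$, then the Cauchy--Schwarz inequality and the bounds on $\partial\N_\alpha$ in \eqref{eq:int} and \eqref{eq:bdry}. The integral of each cross term is $O(\tau(\alpha+\alpha^{d-1}))$. This proves the first estimate in \eqref{eq:local}. The second follows because $P$ is smooth near $0$, so that $\M_\alpha P(0)=P(0)+O(\alpha^2)$.
\end{proof}

\begin{proof}[Proof of (b)]
\textbf{case (i): $d=1$.} Take $\Omega=[-2,2]$, $S=x^3/3-x$ and $u_0=0$. Then $\mathcal C=\{-1,3\}$ and $P(0)=1/4$. Stationary phase at $x=\pm1$ gives $P_\tau(\tau v)=\frac14[1+\sin(\frac4{3\tau}+2v)]+o(1)$, uniformly for bounded $v$. Therefore
\[
\M_{A\tau}P_\tau(0)=\frac14\Big[1+\frac{\sin2A}{2A}\sin\frac4{3\tau}\Big]+o(1),
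\]
which has no limit when $\sin2A\ne0$.

\textbf{case (ii): $d\ge2$.} Here we use the focusing of a boundary wave, known in optics as the Poisson--Arago spot. Take $\Omega=\{1\le|x|\le2\}$, $S=|x|^2/2$ and $u_0=0$. Then $0\notin\mathcal C$ and $P(0)=0$. Let $\varphi\ge0$ be a radial Schwartz function with $\varphi(0)>0$ whose Fourier transform is supported in the unit ball. With $\rho=\tau/\alpha\le1$, put
\[
g(x)=\rho^{1-d}\int_{|y|=1}\varphi\Big(\frac{x-y}\rho\Big)\,d\sigma(y).
\]
Then $\F_\tau g$ is supported in $|u|\le\alpha$. As a function of $r=|x|$, it satisfies $g(1)\ge c$ and $|g^{(j)}(r)|\le C\rho^{-j}(1+|r-1|/\rho)^{-d-1}$ for $j\le2$. In particular $\|g\|_2^2\le C\rho$. Two integrations by parts give
\[
\int_1^2e^{ir^2/2\tau}g(r)r^{d-1}dr=i\tau e^{i/2\tau}g(1)+O(\tau\rho+\tau^2/\rho).
\]
Since $\tau^2/\rho=\tau\alpha$, the modulus is at least $c\tau$ once $\rho$ and $\alpha$ are small. Parseval's identity now gives
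\[
c\tau\le\Big|\int_\Omega e^{iS/\tau}g\,dx\Big|\le C\rho^{1/2}\Big(\int_{\N_\alpha}P_\tau\Big)^{1/2}.
\]
So $\M_\alpha P_\tau(0)\ge c\tau/\alpha^{d-1}$. Along $\alpha^{d-1}=A\tau$ we have $\rho\le1/A$ for $\alpha\le1$. For every large $A$ the average is therefore eventually at least $c/A$.
\end{proof}

\section{Discussion}
The error of the wave function method has two parts. The roughness of $S$ contributes $[S]_s^{1/s}\tau^{1-1/s}$, because the spectrum confuses a ripple of height $\tau$ with a diffraction grating. The edge of $\Omega$ contributes $\tau\log(1/\tau)$. Theorem~\ref{thm:main} shows that caustics, however degenerate, add nothing of larger order, although they invalidate the nondegenerate stationary phase formula used in \cite{GRC}. At a regular value, Theorem~\ref{thm:local} shows that the two limits in \eqref{eq:old} can be taken together. Our estimate for sampled data is local: we have not proved a sampled version of Theorem~\ref{thm:main} across $\mathcal C$.

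\appendix
\section{Proof of Lemmas}\label{app:lemmas}

\noindent\emph{1. Proof of the Counting Lemma.} The idea of approximating by Taylor polynomials on balls whose radius is matched to a threshold comes from Yomdin's quantitative Sard theorem \cite{Yomdin}.

Suppose that $t\ge\Lambda L^{s-2}$ and fix $w\in\R^d$. Let $p_j(x)$ be the $j$th elementary symmetric function of the eigenvalues of $(D^2T_w(x))^2+t^2I$. It is a positive polynomial of degree at most $2dk$, and it agrees with $W_j(D^2T_w(x),t)^2$ up to a factor $2^d$. By \eqref{eq:taylor}, $\|\Hs_x-D^2T_w(x)\|\le t$ on $\N_L(w)$. Hence
\begin{equation}\label{eq:compare}
8^{-d}p_j(x)\le W_j(\Hs_x,t)^2\le8^dp_j(x)\qquad(x\in\N_L(w)).
\end{equation}
In particular, if $\N_r(z)\subset\N_L(w)$ and $\Gamma(z,r,t)>K_0$, then $\sup p_j>4\inf p_j$ on $\N_r(z)$ for some $j$.

\emph{Step 1.} We claim that, for $t\ge\Lambda L^{s-2}$ and $r\le L/2$,
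\begin{equation}\label{eq:step1}
\mu\{z\in\N_{L/2}(w):\Gamma(z,r,t)>K_0\}\le CrL^{d-1}.
\end{equation}
Let $\lambda=1/(4dr)$. If $f\not\equiv0$ is a polynomial of degree $n$ in one variable, then $f'/f=\sum(x-\zeta)^{-1}$, summed over its complex roots. So $|f'|>\lambda|f|$ holds only within distance $n/\lambda$ of a root, which is a set of length at most $2n^2/\lambda$.

Apply this to all partial derivatives of all the $p_j$, on lines parallel to the axes. Outside a subset of $\N_{L/2}(w)$ of measure at most $CrL^{d-1}$, we get $|\partial_l\partial^\nu p_j(z)|\le\lambda|\partial^\nu p_j(z)|$ for all $j,l$ and all multi-indices $\nu$. At such a point $|\partial^\nu p_j(z)|\le\lambda^{|\nu|}p_j(z)$. Taylor's formula gives
\[
|p_j(x)-p_j(z)|\le(e^{d\lambda r}-1)p_j(z)\le\tfrac12p_j(z)\qquad(x\in\N_r(z)).
\]
Thus $\sup p_j\le3\inf p_j$ on that ball, and \eqref{eq:step1} follows.

\emph{Step 2.} Let $U$ be the set in the lemma, and let $z\in U$. Use \eqref{eq:compare} with $w=z$, $L=\ell$ and $t=\theta$. By the equivalence of norms on polynomials of bounded degree, $\sup|\nabla p_j|\le C\ell^{-1}\sup p_j$ on $\N_\ell(z)$. So for some $j$,
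\[
3\inf_{\N_r(z)}p_j\le\sup_{\N_r(z)}p_j-\inf_{\N_r(z)}p_j\le C\frac r\ell\sup_{\N_\ell(z)}p_j .
\]
It follows that $\Gamma(z,\ell,\theta)\ge c(\ell/r)^{1/2}$. Now raise the threshold to $t=\theta(\ell/r)^{1/(4d)}$. Since $W_j(A,\theta)\le W_j(A,t)\le(t/\theta)^dW_j(A,\theta)$,
\[
\Gamma(z,\ell,t)\ge c(\ell/r)^{1/4}\qquad(z\in U).
\]

\emph{Step 3.} Put $L=\min\{4,\ell(\ell/r)^\gamma\}$, so that $t\ge\Lambda L^{s-2}$. The lemma is trivial when $\ell/r$ is bounded. We may thus assume that $r\le\ell/2$, that $L\ge4\ell$, and that $\Gamma(z,\ell,t)>K_0$ on $U$.

Let $z_1,\dots,z_n$ be a maximal $\ell/2$-separated subset of $U$. The balls $\N_{\ell/2}(z_j)$ cover $U$. Applying \eqref{eq:step1} with $(r,\ell,\theta)$ in place of $(r,L,t)$ gives $\mu(U)\le Cnr\ell^{d-1}$.

The balls $\N_{\ell/4}(z_j)$ are disjoint and lie in the $1$-neighborhood of $\Omega$. Each of their points $x$ satisfies $\Gamma(x,2\ell,t)\ge\Gamma(z_j,\ell,t)>K_0$. Cover that neighborhood by at most $CL^{-d}$ balls of radius $L/2$, and apply \eqref{eq:step1} with $(2\ell,L,t)$. This gives $n\ell^d\le C\ell/L$. Altogether $\mu(U)\le Cr/L$, which is the assertion. \qed

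\medskip
\noindent\emph{2. Proof of the Division Lemma.} Call a function \emph{tame} if its derivatives of each order $n\ge0$ are bounded in terms of $d,D,K,n$, on a ball about the origin whose radius depends only on $d,D,K$. After an orthogonal change of variables, $H(0)$ is diagonal, with entries of modulus $\sigma_1\ge\dots\ge\sigma_d>0$. Put $F=\nabla q$, $\Sigma=\operatorname{diag}(\sigma_j)$ and $\pi_j=\sigma_1\cdots\sigma_j$.

\emph{Step 1: vector fields.} By \eqref{eq:stable}, every $j\times j$ minor of $H$ is bounded by $K\pi_j$ on the unit ball. The minor is a polynomial of degree at most $dD$, so its quotient by $\pi_j$ is tame. The leading principal minor $\Delta_j$ has $|\Delta_j(0)|=\pi_j$, so $\pi_j/\Delta_j$ is tame as well. Set $\Delta_0=\pi_0=1$.

Let $v_j=e_j+\sum_{l<j}c_{lj}(x)e_l$ be the vector field for which the first $j-1$ components of $Hv_j$ vanish. By Cramer's rule, $c_{lj}$ is, up to sign, a minor of order $j-1$ divided by $\Delta_{j-1}$. For $l\ge j$, the component $(Hv_j)_l$ is the minor with rows $1,\dots,j-1,l$ and columns $1,\dots,j$, divided by $\Delta_{j-1}$. Therefore $v_j$ and $Hv_j/\sigma_j$ are tame, and $v_j(0)=e_j$. The matrix with columns $Hv_j$ is lower triangular, with nonzero diagonal entries $\Delta_j/\Delta_{j-1}$.

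\emph{Step 2: coordinates.} Using the flows of these fields, define the tame map
\[
Z(t)=\exp(t_dv_d)\circ\dots\circ\exp(t_1v_1)(0).
\]
It satisfies $Z(0)=0$ and $DZ(0)=I$. Write $\partial_jZ=\sum_lb_{lj}(t)v_l(Z(t))$. The $b_{lj}$ are tame, because the matrix with columns $v_l$ is tame and has determinant $1$.

For $l<j$ the component $F_l$ is constant along the flow of $v_j$. Hence $F_l(Z(t))$ depends only on $t_1,\dots,t_l$, and the first $j-1$ components of $H\partial_jZ$ vanish. Triangularity forces $b_{lj}=0$ for $l<j$. Thus
\[
\frac1{\sigma_j}\partial_j(F\circ Z)=\sum_{l\ge j}b_{lj}\,\frac{\sigma_l}{\sigma_j}\,\Big(\frac{Hv_l}{\sigma_l}\Big)\circ Z ,
\]
and this is tame because $\sigma_l\le\sigma_j$. We have shown that
\begin{equation}\label{eq:factor}
D(F\circ Z)(t)=L(t)\Sigma,\qquad L\text{ tame},\qquad L(0)=\operatorname{diag}(\pm1).
\end{equation}
Choose $c_0$ so that all these functions are defined for $|t|<4c_0$, with $\|L(t)-L(0)\|\le1/2$ and $\|DZ(t)-I\|\le1/2$ there. Then $Z$ is injective on that ball, its image contains $\N_{2c_0}(0)$, and its inverse has derivatives bounded in terms of $d,D,K$ and their order.

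\emph{Step 3: the identity.} Let $x=Z(t)$ and $y=Z(t')$ lie in $\N_{2c_0}(0)$. Put
\[
t(\lambda)=t'+\lambda(t-t'),\qquad A_\lambda=\int_0^\lambda L(t(\lambda'))\,d\lambda',\qquad B=\int_0^1DZ(t(\lambda))\,d\lambda .
\]
The matrices $A_1$ and $B$ have inverses of norm at most $2$, and $t-t'=B^{-1}(x-y)$. By \eqref{eq:factor},
\[
F(Z(t(\lambda)))-F(y)=A_\lambda\Sigma(t-t')=A_\lambda A_1^{-1}\big(F(x)-F(y)\big).
\]
Substitute these two relations into
\[
q(x)-q(y)-F(y)\cdot(x-y)=\int_0^1\big[DZ(t(\lambda))(t-t')\big]\cdot\big[F(Z(t(\lambda)))-F(y)\big]\,d\lambda .
\]
The result is \eqref{eq:div} with
\[
M=(B^{-1})^T\Big(\int_0^1DZ(t(\lambda))^TA_\lambda\,d\lambda\Big)A_1^{-1}.
\]
The matrix $\Sigma$ has cancelled, so $M$ has the required bounds. \qed

\section{Contribution of the Boundary}\label{app:boundary}
We prove \eqref{eq:bdry} in the notation of Section~\ref{sec:local}. Integration or summation by parts reduces it to a mean square bound for the Fourier transform of a $(d-1)$-dimensional measure, of the kind studied in \cite{AH,Str}.

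Normalize $\|h\|_{C^J}=1$. Using a fixed partition of unity and decreasing $\alpha_0$, we may replace $\zeta_0h$ by an amplitude $\zeta$ with the following property: for one coordinate $j$, we have $c\le\beta|\partial_j\Psi|\le2\pi-c$ on a fixed neighborhood of $\supp\zeta$, for all $|u|\le2\alpha_0$.

In the continuous case put
\[
\mathcal Lf=\tau\partial_jf,\qquad w=i\partial_j\Psi,\qquad\mathcal Rb=\partial_jb.
\]
In the sampled case put
\[
\mathcal Lf=f(\cdot+\delta e_j)-f,\qquad w=e^{i\mathcal L\Psi/\tau}-1,\qquad\mathcal Rb=(1+w)\,\mathcal Lb/\tau.
\]
In both cases $\mathcal L(be^{i\Psi/\tau})=(wb+\tau\mathcal Rb)e^{i\Psi/\tau}$. For $\tau\le\alpha_0$ with $\alpha_0$ small, $w$ and $1/w$ have uniformly bounded derivatives in $(x,u)$ near $\supp\zeta$. The operator $\mathcal R$ costs one derivative and enlarges supports by at most $\delta$. Hence
\[
b=\sum_{n=0}^d(-\tau w^{-1}\mathcal R)^n(w^{-1}\zeta)
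\]
has uniformly bounded $u$-derivatives, and $\mathcal L(be^{i\Psi/\tau})=\zeta e^{i\Psi/\tau}+O(\tau^{d+1})$.

Next, $\int_\Omega\mathcal Lf\,dm=\tau\int f\,d\nu$ for a signed measure $\nu$. In the continuous case $\nu$ is surface measure on $\partial\Omega$ times the $j$th component of the outer normal. In the sampled case it gives mass $\beta\delta^{d-1}[1_\Omega(x-\delta e_j)-1_\Omega(x)]$ to each grid point $x$, and so is carried by the grid points within distance $\delta$ of $\partial\Omega$. Since the boundary is Lipschitz, in both cases
\begin{equation}\label{eq:nu}
|\nu|(\R^d)\le C,\qquad|\nu|(\N_r(x))\le Cr^{d-1}\quad(x\in\R^d,\ r\ge\tau).
\end{equation}
We conclude that
\[
I[\zeta](u)=\tau(2\pi\tau)^{-d/2}\int b(x,u)e^{i\Psi(x;u)/\tau}\,d\nu(x)+O(\tau^{d/2+1}).
\]

Let $\varphi\in C_c^\infty(\N_2)$ be nonnegative and equal to $1$ on $\N_1$. Integration by parts in $u$ gives
\[
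\left|\int\varphi(u/\alpha)\,b(x,u)\overline{b(y,u)}\,e^{-iu\cdot(x-y)/\tau}du\right|\le C\alpha^d\Big(1+\frac{\alpha|x-y|}\tau\Big)^{-d}.
\]
Since $\tau/\alpha\ge\tau$, a dyadic decomposition and \eqref{eq:nu} show that the right side has integral at most $C\alpha^d(\tau/\alpha)^{d-1}$ against $|\nu|\times|\nu|$. Therefore
\[
\int_{\N_\alpha}|I[\zeta]|^2\le C\tau^{2-d}\alpha^d(\tau/\alpha)^{d-1}+C\tau^{d+2}\alpha^d\le C\tau\alpha ,
\]
which is the first bound in \eqref{eq:bdry}.

For the second, write $I=I[\zeta_0h]$ and note that $\tau\partial_{u_l}I=-iI[\zeta_0x_lh]$. The first bound thus applies to $\tau\nabla I$ as well. By the divergence theorem,
\[
\alpha\int_{\partial\N_\alpha}|I|^2=\int_{\N_\alpha}\nabla\cdot(u|I|^2)\le d\int_{\N_\alpha}|I|^2+2\alpha\int_{\N_\alpha}|I||\nabla I|\le C(\tau\alpha+\alpha^2).
\]
Since $\tau\le\alpha$, the second bound follows. \qed

\end{document}
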